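# Optimal Bandit PCA Requires Nearly Quadratic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimax regret of $d$-dimensional bandit PCA with rank-$r$ gains over $T$ rounds is $\tilde\Theta(r\sqrt{dT})$. We prove that a randomized learner with $M$ bits of memory, where $d\le M\le d^{2-\delta}$, has regret at least $r\sqrt{dT}\cdot\sqrt{d^{2-\delta}/M}$ against an oblivious adversary. This holds for every constant $\delta\in(0,1)$, every rank, and every sufficiently large polynomial horizon. The minimax rate therefore requires $d^{2-o(1)}$ bits, although a single vector suffices for nearly optimal regret under full information. This gives a negative answer to an open question of Buzaglo, Garber, Hazan and Shamir.

## 1 Introduction

Online principal component analysis (PCA) is a basic problem in sequential learning. In round $t$ the learner plays a unit vector $w_t\in\mathbb R^d$ and earns $w_t^\top G_tw_t$, where $0\preceq G_t\preceq \mathrm{Id}$ is a gain matrix. Its regret is

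$$\mathrm{Reg}_T=\lambda_{\max}\Big(\sum_{t=1}^TG_t\Big)-\sum_{t=1}^Tw_t^\top G_tw_t .$$

Throughout, the adversary is oblivious: it fixes all gains before the first round.

When the learner sees $G_t$ after each round, matrix multiplicative weights has regret $O(\sqrt{T\log d})$ and stores a $d\times d$ matrix [WK08]. Buzaglo, Garber, Hazan and Shamir [BGHS26] recently showed that the matrix is unnecessary. Oja's algorithm with a random step size stores one vector and has regret $O(\sqrt{T\log d\log T})$.

In *bandit PCA* the learner sees only its own reward. For gains of rank at most $r$, Kotłowski and Neu [KN19] obtained regret $\tilde O(d\sqrt{rT})$ by mirror descent over matrices. Blanchard, Ostrovskii and Saha [BOS26] then showed that the minimax regret is $\tilde\Theta(r\sqrt{dT})$. Can the matrix be dispensed with here as well? Section 6 of [BGHS26] poses this as an open problem: does some linear-memory algorithm attain regret $\tilde O(r\sqrt{dT})$ on oblivious gains of rank at most $r$?

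We show that no such algorithm exists, even for rank one and even with nearly quadratic memory.

**Theorem 1.** *For every $\delta\in(0,1)$ there are $c>0$ and $d_0$ such that the following holds. Let $d\ge d_0$, $1\le r\le d$, $d\le M\le d^{2-\delta}$ and $d^{26/\delta}\le T\le \exp(d^c)$. For every randomized bandit PCA algorithm with $M$ bits of memory, there is a fixed sequence of gains $0\preceq G_t\preceq\mathrm{Id}$ of rank at most $r$ on which*

$$\mathbb E\,\mathrm{Reg}_T\ \ge\ r\sqrt{dT}\cdot\sqrt{\frac{d^{2-\delta}}{M}} .$$

With $M=\tilde O(d)$ the regret is at least $r\,d^{1-o(1)}\sqrt T$, almost $\sqrt d$ times the minimax rate. With $M=d^{2-2\delta}$ it still exceeds that rate by $d^{\delta/2}$. The best previous lower bound was $\tilde\Omega(r\sqrt{dT})$, which applies to unrestricted memory and uses an adaptive adversary [BOS26].

We measure memory in bits, whereas [BGHS26] count real numbers. Some limit on precision is needed when updates are unrestricted, since one exact real can encode the whole history. Theorem 1 excludes algorithms that store $O(d)$ numbers even if each has $d^{0.99}$ bits.

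### 1.1 Technical Overview and Contributions

We work with quadratic losses $w^\top H_tw$ observed in Gaussian noise, and convert them to low-rank gains at the end. The hard losses have three parts:

$$H_t=\underbrace{\sum_{j=1}^L g_jP_j}_{\text{barriers}}\ +\ \underbrace{a\,\Theta}_{\text{signal}}\ +\ \underbrace{\sum_{j=1}^L\ \sum_{I\ni t}\big(\varepsilon g_jP_j+\varepsilon^2\mathrm{Id}\big)^{1/2}E_{j,I}}_{\text{masks}}. \tag{1}$$

The $P_j$ are independent random projections with geometrically increasing weights $g_j$. The matrices $\Theta$ and $E_{j,I}$ are Gaussian, $I$ ranges over dyadic time intervals, and $a$ is slightly larger than $\varepsilon$. A good fixed action lies in the common kernel of the barriers and has negative loss under the signal.

To learn about $\Theta$, the learner must try many directions. To do so cheaply, it must choose them near the kernels of the barriers. With $M$ bits it can hold about $M/d$ such directions and must pay to replace them. This use of a random kernel is due to Marsden, Sharan, Sidford and Valiant [MSSV22]. Since we must exceed a lower bound that already holds without memory constraints, we need to price these replacements almost exactly. The proof has three components.

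1. **A bound on near-kernel vectors under noisy scalar feedback.** Suppose that the actions in a time interval stay close to a slowly changing subspace. We show that there is one subspace $V$, of dimension about $M/d$, such that every action satisfies $\operatorname{dist}(w_t,V)=O(\|P_jw_t\|)$.
2. **A recursion across barriers.** Learning a weak barrier requires many directions that avoid the stronger ones. This multiplies the price of a new direction by almost $d^2/M$.
3. **Masking of inaccurate directions.** The learner could save by exploring along directions that only roughly avoid the barriers. The masks corrupt what such a direction reveals, however long it is used. Yet exploiting the masks gains only $\tilde O(\varepsilon)$ per round once the barriers are paid for.

### 1.2 Related Work

**Memory in online learning.** Memory–regret tradeoffs for the experts problem were studied in [SWXZ22, PR23], and low-memory algorithms for adversarial multi-armed bandits appear in [BCC26]. These works concern memory below the number of actions. Our bound concerns learners that can store many $d$-dimensional iterates.

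**Memory lower bounds for optimization.** The Orthogonal Vector Game of [MSSV22] shows that $M$ bits about a random matrix yield only $O(M/d)$ robustly independent null vectors, unless many rows are read again. Stronger tradeoffs followed in [BZJ23, CP23, MNS26], and Blanchard [Bla24] introduced a recursion over several random subspaces. Theorem 7 below is an analogue of the Orthogonal Vector Game bound, and Lemma 11 is a recursion of this kind. The earlier results treat exact first-order or separation oracles, so we prove the versions we need from scratch.

**Techniques from other lower bounds.** Noise at all dyadic time scales was used by Dekel, Ding, Koren and Peres [DDKP14] for bandits with switching costs. Their noise is common to all arms, while ours has a covariance shaped by the barriers. Adding a Gaussian multiple of the identity to the losses appears in [KN19]. A union bound over the initial memory state of a time interval goes back to Borodin and Cook [BC82]. Our comparison of a likelihood with a Gaussian reference, at the price of a log-determinant, is in the spirit of [KN04].

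### 1.3 Future Work

We do not know whether the exponent of $d^2/M$ in Theorem 1 is tight, or whether linear memory permits regret $\mathrm{poly}(d)\sqrt T$. Our horizons are large polynomials in $d$. Our gains are also correlated over time, so the question of [BGHS26] remains open if it is restricted to i.i.d. gains.

## 2 Setup and Overview of Results

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the corresponding inner product. An interval is a set of consecutive rounds.

**Definition 2 ($M$-bit algorithm).** A deterministic $M$-bit algorithm has a state in $\{0,1\}^M$, with a fixed initial value. Its action in round $t$ is a function of $t$ and the state. Its next state is a measurable function of $t$, the state and the feedback. A randomized $M$-bit algorithm may also read a random tape of unlimited length, which does not count as memory.

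**Definition 3 (Gaussian quadratic bandit).** Matrices $H_1,\dots,H_T\in\mathbb R^{d\times d}$ are fixed in advance. The learner plays a unit vector $w_t$ and observes $y_t=w_t^\top H_tw_t+z_t$, where the $z_t$ are independent $N(0,1)$ variables. Its regret is $\sum_tw_t^\top H_tw_t-\min_{\|u\|=1}\sum_tu^\top H_tu$.

### 2.1 The Hard Instance

Fix $\delta,d,M,T$ as in Theorem 1, and set

$$s=\lceil 8/\delta\rceil,\quad \rho=d^{1/s},\quad L=s^2+2s,\quad \kappa=64\sqrt L,\quad h=\lceil\log_2T\rceil+1,$$

$$n=\Big\lfloor \frac d{2L}\Big\rfloor,\qquad k=\Big\lceil \frac{hM}{n}\Big\rceil,\qquad q=\Big\lfloor \frac n{h^3}\Big\rfloor,$$

$$\varepsilon=\frac{d^2}{\rho^2\sqrt{kT}},\qquad a=100Lh^2\varepsilon,\qquad g_j=\varepsilon\rho^j\quad(1\le j\le L).$$

The letter $C$ denotes absolute constants. We write $X\lesssim Y$ if $X\le C_\delta h^{C_\delta}Y$, where $C_\delta$ depends only on $\delta$. We take $c$ small and $d_0$ large, so that each of the finitely many factors hidden in this way is at most $\rho^{1/2}$. Since $T\ge d^{2s+8}$ and $\rho^L=d^{s+2}$,

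$$k\lesssim M/d\le d/\rho^8,\qquad q\gtrsim d,\qquad \varepsilon\le 1/d,\qquad \varepsilon\le g_j\le1,\qquad g_j/\varepsilon\le T. \tag{2}$$

The *dyadic intervals* are the nonempty sets $((b-1)2^i,b2^i]\cap[T]$ with $0\le i<h$, indexed by $(i,b)$. The letter $I$ always denotes one of them. There are at most $3T$ dyadic intervals, each round lies in exactly $h$, and every interval is a disjoint union of at most $2h$.

Draw the following matrices independently:

- $A_1,\dots,A_L\in\mathbb R^{n\times d}$, with i.i.d. $N(0,1)$ entries;
- $\Theta$ and all $E_{j,I}$ in $\mathbb R^{d\times d}$, with i.i.d. $N(0,1/d)$ entries.

Let $P_j$ be the orthogonal projection onto the row space of $A_j$. Put $S_j=\varepsilon g_jP_j+\varepsilon^2\mathrm{Id}$ and define $H_t$ by (1). The *barrier cost* of round $t$ and its totals are

$$\ell_t=\sum_jg_j\|P_jw_t\|^2,\qquad R(J)=\sum_{t\in J}\ell_t,\qquad R=R([T]).$$

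Let $\mathcal N$ be the event that $\|A_j\|\le3\sqrt d$, $\|\Theta\|\le 3$ and $\|E_{j,I}\|\le3$ for all $j,I$. By Fact A.1, $\Pr[\mathcal N]\ge1-T^{-4}$.

### 2.2 Proof Components

Fix a deterministic $M$-bit algorithm and run it on this instance. We first describe the intervals in which it explores little.

**Definition 4 (Script).** A script on an interval $J$ specifies, for each round, whether to *clear* and then whether to *store*. It generates matrices $U_t$ with orthonormal columns, starting from the empty matrix.

- A clear deletes all columns.
- A store appends the normalized component of $w_t$ orthogonal to the current columns. If this component is zero, it appends an orthogonal unit vector chosen by a fixed rule.

There may never be more than $k$ columns. The *length* of the script is its number of clears and stores. Its *residual* is $\sum_{t\in J}\|w_t-U_tU_t^\top w_t\|^2$.

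**Definition 5 (Quiet interval).** An interval is *$j$-quiet* if each of its subintervals, including itself, has a script of length at most $q$ and residual at most $kqd/g_j^2$.

Single rounds are quiet, and subintervals of $j$-quiet intervals are $j$-quiet. Next we define subspaces that collect the near-kernel vectors available in an interval.

**Definition 6 (Capturing subspaces).** For $j=L,L-1,\dots,1$ and every interval $J$, define a list $\mathcal X_j(J)$ and a subspace $V_j(J)$ as follows.

The list begins with the actions $(w_t)_{t\in J}$ in time order. If $j<L$, it continues with a $(1/T)$-net of the unit sphere of $V_{j+1}(J')$ for every subinterval $J'\subseteq J$. Each net is chosen by a fixed measurable rule and has at most $(3T)^k$ points.

Scan the list, and select a vector $x$ if its distance from the span of the previously selected vectors exceeds $\kappa\|P_jx\|$. Stop if $k$ vectors have been selected. Let $V_j(J)$ be the span of the selected vectors.

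The list $\mathcal X_j(J)$ is a function of the actions in $J$ and of $P_{j+1},\dots,P_L$. By (2), its length is at most $T+T^2(3T)^k\le e^n$.

**Theorem 7 (Quiet intervals are captured).** *With probability $1-o(1)$, the event $\mathcal N$ holds and, for every $j$ and every $j$-quiet interval $J$, the scan defining $V_j(J)$ selects fewer than $k$ vectors.*

Call this event $\mathcal G$. On $\mathcal G$ these scans reach the ends of their lists, so

$$\operatorname{dist}(x,V_j(J))\le\kappa\|P_jx\|\qquad\text{for every $j$-quiet $J$ and every }x\in\mathcal X_j(J). \tag{3}$$

Theorem 7 is proved in Section 5. It is the only place where the memory bound is used. Section 4 derives from it that a learner with small barrier cost knows little about the signal. Write

$$\hat\Theta_t=\mathbb E[\Theta\mid A_1,\dots,A_L,y_1,\dots,y_t].$$

**Theorem 8 (The signal stays hidden).** $\Pr\big[R\le6aT\text{ and }\|\hat\Theta_T\|>1/20\big]=o(1)$.

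All $o(1)$ terms tend to zero as $d\to\infty$, uniformly over the algorithm, $M$ and $T$.

### 2.3 Main Results

**Theorem 9.** *On the instance of Section 2.1, every randomized $M$-bit algorithm for the Gaussian quadratic bandit has expected regret at least $aT/5$.*

The following reduction is proved in Appendix A.2.

**Lemma 10.** *For each $1\le r\le d$ there is a distribution over oblivious sequences of gains of rank at most $r$ with the following property. For every $M$-bit bandit PCA algorithm, there is an $M$-bit Gaussian quadratic bandit algorithm whose expected regret $\mathcal R$ on the instance of Section 2.1 satisfies*

$$\mathbb E\,\mathrm{Reg}_T\ge\frac{\mu r}{27dh}\,(\mathcal R-1)$$

*for some $\mu\in[1/2,1]$.*

*Proof of Theorem 1.* By Theorem 9, Lemma 10 and (2),

$$\mathbb E\,\mathrm{Reg}_T\gtrsim\frac{r\varepsilon T}{d}=\frac{rd\sqrt T}{\rho^2\sqrt k}\gtrsim\frac{r\sqrt{dT}}{\rho^2}\sqrt{\frac{d^2}M}.$$

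The factor $\rho^2$ and the hidden factors together are at most $\rho^4\le d^{\delta/2}$. By averaging, some fixed sequence of gains attains the bound. ∎

**Remark (The choice of $\varepsilon$).** The following informal calculation explains the parameters. A new direction whose barrier cost per round is about $g$ has a price of about $d^3/(kg)$. Because of the masks, it reveals one coordinate of a vector $\Theta w$ at signal-to-noise ratio about $\varepsilon/g$. Learning that vector therefore takes about $dg/\varepsilon$ directions. Their total price is $d^4/(k\varepsilon)$, whichever $g$ the learner chooses. We set $\varepsilon$ so that this exceeds $\varepsilon T$, the regret from ignoring the signal.

## 3 From Quiet Intervals to Regret

### 3.1 Counting quiet intervals

Let $B_j$ be the smallest number of $j$-quiet intervals that partition $[T]$. Put

$$\beta=\frac{2k}q,\qquad W=\frac{4\kappa^2R}{kqd}.$$

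By (2), $1/d\le\beta\le1/\rho\le1/2$.

**Lemma 11.** *On $\mathcal G$, for all $i,j\in[L]$,*

$$B_j\le1+\beta B_i+\frac{Wg_j^2}{2g_i}.$$

*Proof.* Let $J$ be $i$-quiet. Clear in its first round, and store exactly the actions selected by the scan for $V_i(J)$. On $\mathcal G$, this script has length at most $k$. Its residual is at most $\kappa^2\sum_{t\in J}\|P_iw_t\|^2\le\kappa^2R(J)/g_i$.

Fix a partition into $B_i$ intervals that are $i$-quiet, and let $R_0=g_ikqd/(\kappa^2g_j^2)$. Suppose that an interval $J$ meets at most $\lfloor q/k\rfloor$ parts and has $R(J)\le R_0$. Its intersections with the parts are $i$-quiet. Concatenating their scripts gives a script on $J$ of length at most $q$ and residual at most $kqd/g_j^2$. The same applies to every subinterval of $J$, so $J$ is $j$-quiet.

Merge consecutive parts into groups of at most $\lfloor q/k\rfloor$, using at most $1+\beta B_i$ groups. Then make a singleton interval of every round in which $\lfloor R([t])/R_0\rfloor$ increases. This adds at most $2R/R_0=Wg_j^2/(2g_i)$ intervals. Each resulting interval is a singleton or satisfies the two conditions above. ∎

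**Lemma 12.** *On $\mathcal G$, for all $j\le2s$, we have $B_j\lesssim1+\rho^2Rg_j/d^3$.*

*Proof.* Lemma 11 with $i=j$ gives $B_j\le2+Wg_j$ for every $j$.

Let $p$ be the largest integer with $\rho^p\le1/(\beta\rho)$. Then $0\le p\le s$ and $\rho^{-p}<\beta\rho^2$. We claim that

$$B_j\le2+(\rho^{-i}+\beta\rho^2)Wg_j\qquad\text{whenever }j\le L-ip.$$

The case $i=0$ was just shown. Assume the claim for $i$, and let $j\le L-(i+1)p$. Lemma 11 for the levels $j+p$ and $j$ gives

$$B_j\le1+2\beta+\Big(\beta\rho^p(\rho^{-i}+\beta\rho^2)+\tfrac12\rho^{-p}\Big)Wg_j\le2+\big(\rho^{-i-1}+\beta\rho+\tfrac12\beta\rho^2\big)Wg_j .$$

Since $\rho\ge2$, this proves the claim for $i+1$.

Take $i=s$. We have $\rho^{-s}=1/d\le\beta$ and $L-sp\ge2s$. Hence $B_j\le2+2\beta\rho^2Wg_j$ for $j\le2s$. Finally, $\beta W=8\kappa^2R/(q^2d)\lesssim R/d^3$. ∎

### 3.2 Putting things together: Proof of Theorem 9

By fixing the random tape, we may assume that the algorithm is deterministic.

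*The comparator.* The common kernel $K$ of the $P_j$ has dimension at least $d/2$. Choose a unit vector $x\in K$ depending only on the $A_j$. Let $b$ be the projection of $(\Theta+\Theta^\top)x$ onto $K'=K\cap x^\perp$, and put $f=-b/\|b\|$ and $u=(x+f)/\sqrt2$. Then

$$u^\top\Theta u=\tfrac12\big(x^\top\Theta x+f^\top\Theta f-\|b\|\big).$$

Given the $A_j$, the vector $b$ is Gaussian with variance $2/d$ in each direction of $K'$. It is independent of the $K'\times K'$ block of $\Theta$. So the first two terms have mean zero, and $\mathbb E\|b\|\ge1-o(1)$. The barriers vanish on $u$, and the masks have mean zero because $u$ is independent of the $E_{j,I}$. Therefore

$$\mathbb E\sum_tu^\top H_tu\le-aT/3. \tag{4}$$

*The learner.* For every unit vector $w$,

$$|w^\top S_j^{1/2}E_{j,I}w|\le\|S_j^{1/2}w\|\,\|E_{j,I}\|\le\frac{g_j\|P_jw\|^2+\varepsilon}{2h}+\frac{h\varepsilon}2\|E_{j,I}\|^2 .$$

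Sum over $j$ and $I\ni t$, and use $\mathbb E\|E_{j,I}\|^2\le9$. The masks lower the expected loss in round $t$ by at most $\mathbb E\ell_t/2+5Lh^2\varepsilon=\mathbb E\ell_t/2+a/20$.

Since $w_t$ is determined by $y_1,\dots,y_{t-1}$, Jensen's inequality gives

$$\mathbb E\,w_t^\top\Theta w_t=\mathbb E\,w_t^\top\hat\Theta_{t-1}w_t\ge-\mathbb E\|\hat\Theta_T\|.$$

Thus

$$\mathbb E\sum_tw_t^\top H_tw_t\ge\mathbb E\big[R/2-aT\|\hat\Theta_T\|\big]-aT/20 .$$

Let $\mathcal B$ be the event in Theorem 8. Considering the cases $R>6aT$ and $R\le6aT$ separately shows that

$$R/2-aT\|\hat\Theta_T\|\ge-aT\Big(\tfrac1{20}+3\cdot\mathbf 1_{\mathcal B}+(\|\hat\Theta_T\|-3)_+\Big).$$

We have $\Pr[\mathcal B]=o(1)$. By Jensen's inequality and Fact A.1, $\mathbb E(\|\hat\Theta_T\|-3)_+\le\mathbb E(\|\Theta\|-3)_+=o(1)$. So the learner's expected loss is at least $-(1/10+o(1))aT$. Together with (4), this proves Theorem 9. ∎

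## 4 The Masks Hide the Signal

In this section we prove Theorem 8. The masks act on $w_t$ through the vectors $S_j^{1/2}w_t$. We show that $w_t$ can be nearly recovered from these vectors by linear maps that change rarely and have small Frobenius norm. It follows that the masks can imitate the signal on the actions that were played.

### 4.1 Reconstructing the actions

**Lemma 13.** *On $\mathcal G$, there are matrices $C_{j,I}$ and vectors $\xi_t$ such that*

$$w_t=\sum_j\sum_{I\ni t}C_{j,I}S_j^{1/2}w_t+\xi_t\quad\text{for all }t,$$

$$\sum_{j,I}\|C_{j,I}\|_F^2\lesssim\frac k{\varepsilon^2}+\frac{k\rho^3R}{\varepsilon d^3},\qquad\sum_t\|\xi_t\|^2\lesssim\frac R{\varepsilon d^2}.$$

*Proof.* Let $m=2s$. For $j\le m$, let $\mathcal J_j$ be the common refinement of optimal quiet partitions for the levels $1,\dots,j$. These partitions are nested, and the parts of $\mathcal J_j$ are $j$-quiet. By Lemma 12,

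$$|\mathcal J_j|\lesssim1+\rho^2Rg_j/d^3. \tag{5}$$

For $t\in J\in\mathcal J_j$, let $Q_j(t)$ be the projection onto $V_j(J)^\perp$.

Let $j<m$ and $t\in J'\subseteq J$, where $J'\in\mathcal J_{j+1}$ and $J\in\mathcal J_j$. Every unit vector $x\in V_{j+1}(J')$ is within $1/T$ of a point of $\mathcal X_j(J)$. By (3),

$$\|Q_j(t)x\|\le\kappa\|P_jx\|+\frac{1+\kappa}T\le\frac{2\kappa}{\sqrt{\varepsilon g_j}}\,\|S_j^{1/2}x\| .$$

The second step uses $\|S_j^{1/2}x\|\ge\max\{\sqrt{\varepsilon g_j}\,\|P_jx\|,\varepsilon\}$ and $g_j/\varepsilon\le T$.

Define $D_j(t)$ to map $S_j^{1/2}x$ to $Q_j(t)x$ for $x\in V_{j+1}(J')$, and to vanish on the orthogonal complement of $S_j^{1/2}V_{j+1}(J')$. It has rank at most $k$ and norm at most $2\kappa/\sqrt{\varepsilon g_j}$, and it is constant on $J'$.

Suppressing $t$, define

$$F_1=\mathrm{Id},\qquad F_{j+1}=F_j\big(Q_j-D_jS_j^{1/2}\big).$$

Since $\|S_j\|\le2\varepsilon g_j$, we have $\|F_j\|\le(1+3\kappa)^{j-1}\lesssim1$. The matrix $F_j$ is constant on the parts of $\mathcal J_j$. Also $F_{j+1}$ vanishes on $V_{j+1}(J')$, so $F_{j+1}=F_{j+1}Q_{j+1}$. Hence $F_jQ_j=F_jD_jS_j^{1/2}+F_{j+1}Q_{j+1}$, and telescoping gives

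$$\mathrm{Id}=\big[(\mathrm{Id}-Q_1)S_1^{-1/2}\big]S_1^{1/2}+\sum_{j=1}^{m-1}\big[F_jD_j\big]S_j^{1/2}+F_mQ_m .$$

The first bracket is constant on the parts of $\mathcal J_1$ and has squared Frobenius norm at most $k/\varepsilon^2$. The bracket $F_jD_j$ is constant on the parts of $\mathcal J_{j+1}$ and has squared Frobenius norm $\lesssim k/(\varepsilon g_j)$.

Split each part into at most $2h$ dyadic intervals, and assign the value of the bracket to each of them. This defines the $C_{j,I}$. The two contributions for $j=1$ are added, and unassigned matrices are zero. By (5),

$$\sum_{j,I}\|C_{j,I}\|_F^2\lesssim\frac{k|\mathcal J_1|}{\varepsilon^2}+\sum_{j<m}\frac{k|\mathcal J_{j+1}|}{\varepsilon g_j}\lesssim\frac k{\varepsilon^2}+\frac{k\rho^3R}{\varepsilon d^3}.$$

Finally, let $\xi_t=F_mQ_mw_t$. By (3), $\|\xi_t\|\lesssim\|P_mw_t\|$. So $\sum_t\|\xi_t\|^2\lesssim R/g_m$, and $g_m=\varepsilon d^2$. ∎

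### 4.2 Bounding the posterior mean

*Proof of Theorem 8.* Condition on $A_1,\dots,A_L$. The observations are then adaptively chosen affine functions of the Gaussian vector $(\Theta,(E_{j,I}),(z_t))$. By Fact A.4,

$$\hat\Theta_t-\hat\Theta_{t-1}=\gamma_tK_t,$$

where $\gamma_t$ is $N(0,1)$ given the past and $K_t$ is a function of $w_1,\dots,w_t$. The matrix $K_t$ is symmetric, because the observations do not involve the antisymmetric part of $\Theta$.

The same matrices $K_t$ arise in the *frozen* experiment, in which the realized actions are treated as fixed in advance. So for every matrix $X$, the sum $\sum_t\langle K_t,X\rangle^2$ is the variance of the posterior mean of $\langle\Theta,X\rangle$ in that experiment. That is,

$$\sum_t\langle K_t,X\rangle^2=\max_{\lambda\in\mathbb R^T\setminus\{0\}}\frac{\operatorname{Cov}(\langle\Theta,X\rangle,\lambda^\top y)^2}{\operatorname{Var}(\lambda^\top y)}, \tag{6}$$

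with both moments taken in the frozen experiment. This is a deterministic identity for each sequence of actions, so we may bound it using matrices chosen in hindsight.

Let $\Lambda_I=\sum_{t\in I}\lambda_tw_tw_t^\top$. Keeping only the contributions of the noise and the masks,

$$\operatorname{Var}(\lambda^\top y)\ge\|\lambda\|^2+\frac1d\sum_{j,I}\|S_j^{1/2}\Lambda_I\|_F^2 .$$

Take $X=e_ix^\top$, where $e_i$ is a standard basis vector and $\|x\|=1$. On $\mathcal G$, Lemma 13 shows that the covariance in (6) equals

$$\frac ad\sum_t\lambda_t(e_i^\top w_t)(w_t^\top x)=\frac ad\Big(\sum_{j,I}e_i^\top C_{j,I}S_j^{1/2}\Lambda_Ix+\sum_t\lambda_t(e_i^\top\xi_t)(w_t^\top x)\Big).$$

By Cauchy–Schwarz and (6),

$$\sum_t(e_i^\top K_tx)^2\le\frac{a^2}{d^2}\Big(d\sum_{j,I}\|C_{j,I}^\top e_i\|^2+\sum_t(e_i^\top\xi_t)^2\Big).$$

Sum over $i$ and maximize over $x$. Since $a\lesssim\varepsilon$ and $\varepsilon^2T=d^4/(k\rho^4)$,

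$$\Big\|\sum_tK_t^2\Big\|\lesssim\frac kd+\frac{k\rho^3\varepsilon R}{d^4}=\frac kd+\frac R{\rho\,\varepsilon T}.$$

If also $R\le6aT$, the right side is $\lesssim1/\rho$, so $\|\sum_tK_t^2\|\le\rho^{-1/2}$. By Fact A.3, the probability in Theorem 8 is at most

$$\Pr[\mathcal G^c]+2d\exp(-\rho^{1/2}/800)=o(1).$$

This proves the theorem. ∎

## 5 Memory Lower Bounds for Quiet Intervals

In this section we prove Theorem 7. Fix a level $j$ and drop it from the notation. Condition on $\Theta$ and on all matrices of the other levels. Their contribution to $y_t$ is a known function of $w_t$, which we subtract. What remains is

$$y_t=g\,w_t^\top Pw_t+\sum_{I\ni t}w_t^\top N_Iw_t+z_t,\qquad N_I=S^{1/2}E_I .$$

Write $\theta=P-(n/d)\mathrm{Id}$, and let $\sigma^2=C_0/d$ be as in Fact A.2.

The main difficulty is that the masks depend on $P$, and a quiet interval can contain very many of them. However, on the subspace maintained by a script, their law depends on $P$ only through a small Gram matrix. We guess this matrix along with the memory state.

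### 5.1 Guesses

Each store adds at most $k$ distinct new entries to the symmetric matrix $\Omega_t=U_t^\top SU_t$. By (2), the entries of $\Omega_t/\varepsilon^2$ lie in $[-2T,2T]$. A *guess* consists of:

- an interval $J$ and a memory state;
- a script on $J$ of length at most $q$;
- a table containing a multiple of $T^{-4}$ in $[-2T,2T]$ for each of these at most $kq$ entries.

Let $\hat\Omega_t$ be $\varepsilon^2$ times the sum of $T^{-3}\mathrm{Id}$ and the matrix read from the table. We keep only guesses for which every $\hat\Omega_t$ is positive definite. The number of guesses is at most

$$T^2\,2^M(2T+1)^q(5T^5)^{kq}\le\exp(M+Chkq). \tag{7}$$

For a fixed guess, run the algorithm on the rounds of $J$, starting from the guessed state. This state is a constant, so $A$, the $E_I$ and the noise have their prior laws at the start of the run.

For each $I$ meeting $J$, let $t$ be the first round of $I\cap J$ and set

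$$U_I=U_{t-1},\quad\Omega_I=\Omega_{t-1},\quad\hat\Omega_I=\hat\Omega_{t-1},\quad\Pi_I=\mathrm{Id}-U_IU_I^\top .$$

Here $U_I$ is empty if $t$ is the first round of $J$. Just before round $t$, record $Y_I=U_I^\top N_I$. The *transcript* $\tau$ consists of these matrices and of $y=(y_t)_{t\in J}$. It determines the actions in $J$ and the list $\mathcal X=\mathcal X_j(J)$.

The guess *succeeds* if all of the following hold.

1. The residual of the script is at most $kqd/g^2$.
2. For every $I$, we have $\Omega_I\preceq\hat\Omega_I\preceq\Omega_I+2T^{-3}\varepsilon^2\mathrm{Id}$ and $\varepsilon\|\Omega_I^{-1}Y_I\|\le3$.
3. There are $x_1,\dots,x_k\in\mathcal X$ with $\kappa\|Ax_i\|<3\sqrt d\,\operatorname{dist}(x_i,\operatorname{span}(x_1,\dots,x_{i-1}))$ for all $i$.

**Lemma 14.** *If $\mathcal N$ holds and the scan on some $j$-quiet interval selects $k$ vectors, then some guess succeeds.*

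*Proof.* Guess that interval, the true state at its start, a script witnessing that it is quiet, and the correctly rounded table. The guessed run then equals the true run on $J$, and condition 1 holds.

Rounding changes $\Omega_t/\varepsilon^2$ by at most $kT^{-4}\le T^{-3}$ in operator norm. This gives the first part of condition 2. Since $\Omega_I\succeq\varepsilon^2\mathrm{Id}$,

$$\varepsilon\|\Omega_I^{-1}Y_I\|\le\varepsilon\|\Omega_I^{-1/2}\|\cdot\|\Omega_I^{-1/2}U_I^\top S^{1/2}\|\cdot\|E_I\|\le3 .$$

The selected vectors satisfy condition 3, because $\|Ax\|=\|APx\|\le3\sqrt d\,\|Px\|$. ∎

**Lemma 15.** *For a fixed list $\mathcal X$ of at most $e^n$ vectors, condition 3 has probability at most $e^{-nk}$ over $A$.*

*Proof.* Fix $x_1,\dots,x_k$, and let $b_i$ be the distance in condition 3. We may assume that every $b_i>0$. Given $Ax_1,\dots,Ax_{i-1}$, the vector $Ax_i/b_i$ is Gaussian in $\mathbb R^n$ with identity covariance. Its density is at most $(2\pi)^{-n/2}$, and a ball of radius $b$ has volume at most $(2\pi eb^2/n)^{n/2}$.

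So the $i$th inequality has conditional probability at most $(9ed/(\kappa^2n))^{n/2}\le e^{-2n}$, where we used $d/n\le3L$. A union bound over at most $e^{nk}$ sequences completes the proof. ∎

### 5.2 A likelihood bound

Fix a guess, and let $p_A(\tau)$ be the density of the transcript given $A$.

**Lemma 16.** *There are a probability density $\hat p(\tau)$ and a matrix $\Phi(\tau)$, neither depending on $A$, such that whenever conditions 1 and 2 hold,*

$$p_A(\tau)\le\hat p(\tau)\exp\big(Ch^2kq+\langle\theta,\Phi\rangle-\sigma^2\|\Phi\|_F^2\big).$$

*Proof.* **Step 1: the true density.** By Fact A.4, we may compute $p_A(\tau)$ with the actions and the $U_I$ frozen. Then the $Y_I$ are independent, with independent columns of law $N(0,\Omega_I/d)$. Given $Y_I$, the matrix $N_I$ has mean $SU_I\Omega_I^{-1}Y_I$ and independent columns of covariance $S_I'/d$, where

$$S'_I=S-SU_I\Omega_I^{-1}U_I^\top S .$$

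We have $S_I'U_I=0$ and $0\preceq S_I'\preceq S\preceq2g^2\mathrm{Id}$. Hence $S_I'\preceq2g^2\Pi_I$.

Given all the $Y_I$, the vector $y$ is therefore Gaussian, with some mean $m$ and covariance $\Gamma\succeq\mathrm{Id}$. For $\lambda\in\mathbb R^J$ and $\Lambda_I=\sum_{t\in I\cap J}\lambda_tw_tw_t^\top$,

$$\lambda^\top\Gamma\lambda\le\|\lambda\|^2+\frac{2g^2}d\sum_I\|\Pi_I\Lambda_I\|_F^2. \tag{8}$$

To compute the mean, note that $\Pi_ISU_I=\varepsilon g\,\Pi_I\theta U_I$. So

$$SU_I\Omega_I^{-1}=U_I+\varepsilon g\,\Pi_I\theta U_I\Omega_I^{-1}.$$

Define the following functions of the transcript:

$$Z_I=\varepsilon U_I\hat\Omega_I^{-1}Y_I,\qquad\hat m_t=\frac{gn}d+\sum_{I\ni t}w_t^\top U_IY_Iw_t,$$

$$\phi_t=g\Big(w_tw_t^\top+\sum_{I\ni t}\Pi_Iw_tw_t^\top Z_I^\top\Big).$$

By condition 2,

$$\varepsilon\|(\Omega_I^{-1}-\hat\Omega_I^{-1})Y_I\|=\varepsilon\|\hat\Omega_I^{-1}(\hat\Omega_I-\Omega_I)\Omega_I^{-1}Y_I\|\le6T^{-3}.$$

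Consequently $\|Z_I\|\le4$, and

$$m_t=\hat m_t+\langle\theta,\phi_t\rangle+\Delta_t,\qquad|\Delta_t|\le6hT^{-3}. \tag{9}$$

**Step 2: the reference density.** Define feature vectors and a covariance matrix by

$$\psi_t=\Big(\sqrt2\,\sigma\phi_t,\ \big(\sqrt{2/d}\;g\,\mathbf 1_{t\in I}\,\Pi_Iw_tw_t^\top\big)_I\Big),\qquad\hat\Gamma=(1+1/T)\,\mathrm{Id}+\operatorname{Gram}(\psi),$$

where $\operatorname{Gram}(\psi)_{t,t'}=\langle\psi_t,\psi_{t'}\rangle$.

Generate a transcript in time order as follows. Draw each $Y_I$ with fresh independent columns of law $N(0,\hat\Omega_I/d)$. Draw $y_t$ from the conditional law of coordinate $t$, given the earlier coordinates, under $N(\hat m,\hat\Gamma)$. This is well defined, because $\hat m_{t'}$ and $\psi_{t'}$ are known for all $t'\le t$ before $y_t$ is drawn.

Let $\hat p$ be the resulting probability density. It is the product of the densities of the $Y_I$ and the $N(\hat m,\hat\Gamma)$ density at $y$.

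**Step 3: the ratio.** Condition 2 gives $\Omega_I\preceq\hat\Omega_I\preceq(1+2T^{-3})\Omega_I$. So the $Y_I$ together contribute at most $(1+2T^{-3})^{3Tkd/2}\le e$ to $p_A/\hat p$.

For $y$, put $\lambda=\hat\Gamma^{-1}(y-\hat m)$ and $\Phi=\sum_t\lambda_t\phi_t$. We have $\det\Gamma\ge1$ and

$$-\tfrac12(y-m)^\top\Gamma^{-1}(y-m)\le-\lambda^\top(y-m)+\tfrac12\lambda^\top\Gamma\lambda .$$

Hence the logarithm of the ratio of the two densities of $y$ is at most

$$\tfrac12\log\det\hat\Gamma+\lambda^\top(m-\hat m)-\tfrac12\lambda^\top(\hat\Gamma-\Gamma)\lambda .$$

By (8), $\lambda^\top(\hat\Gamma-\Gamma)\lambda\ge\|\lambda\|^2/T+2\sigma^2\|\Phi\|_F^2$. By (9), $\lambda^\top(m-\hat m)=\langle\theta,\Phi\rangle+\lambda^\top\Delta$. Also $\lambda^\top\Delta-\|\lambda\|^2/(2T)\le T\|\Delta\|^2/2\le1$. Altogether,

$$\log\frac{p_A(\tau)}{\hat p(\tau)}\le2+\tfrac12\log\det\hat\Gamma+\langle\theta,\Phi\rangle-\sigma^2\|\Phi\|_F^2. \tag{10}$$

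**Step 4: the determinant.** Let $u_t=U_tU_t^\top w_t$. Define $\psi_t^\circ$ in the same way as $\psi_t$, with $u_tu_t^\top$ in place of $w_tw_t^\top$. Since $\|Z_I\|\le4$,

$$\|\psi_t^\circ\|^2\le\frac{Cg^2h^2}d\le 1,\qquad\|\psi_t-\psi_t^\circ\|^2\le\frac{Cg^2h^2}d\,\|w_t-u_t\|^2 .$$

By condition 1, $\sum_t\|\psi_t-\psi_t^\circ\|^2\le Ch^2kq$.

We next bound the dimension spanned by the $\psi_t^\circ$. Let $\mathcal U_t$ be the space of matrices whose rows and columns lie in the span of $U_t$. A store increases the dimension of $\sum_{t'\le t}\mathcal U_{t'}$ by at most $2k$, and nothing else increases it. So the matrices $u_tu_t^\top$ span at most $2kq$ dimensions.

Suppose that $I$ contains $q_I$ stores. In the same way, the matrices $u_tu_t^\top$ with $t\in I\cap J$ span at most $2kq_I$ dimensions beyond the space associated with $U_I$. Left multiplication by $\Pi_I$ annihilates that space. So the matrices $\Pi_Iu_tu_t^\top$ span at most $2kq_I$ dimensions.

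Each $\psi_t^\circ$ is the image of

$$\big(u_tu_t^\top,\ (\mathbf 1_{t\in I}\Pi_Iu_tu_t^\top)_I\big)$$

under one linear map that does not depend on $t$. Since $\sum_Iq_I\le hq$, the matrix $\operatorname{Gram}(\psi^\circ)$ has rank at most $2kq(h+1)$.

Finally, $\operatorname{Gram}(\psi)\preceq2\operatorname{Gram}(\psi^\circ)+2\operatorname{Gram}(\psi-\psi^\circ)$. For $X,X'\succeq0$ we have $\log\det(\mathrm{Id}+X+X')\le\log\det(\mathrm{Id}+X)+\operatorname{tr}X'$. Therefore

$$\log\det\hat\Gamma\le2kq(h+1)\log(1+2T)+1+2\sum_t\|\psi_t-\psi_t^\circ\|^2\le Ch^2kq .$$

Substituting in (10) proves the lemma. ∎

### 5.3 Proof of Theorem 7

Fix a guess. For a fixed transcript, the list $\mathcal X$ and the matrix $\Phi$ do not depend on $A$. By Fact A.2,

$$\mathbb E_A\exp\big(2\langle\theta,\Phi\rangle-2\sigma^2\|\Phi\|_F^2\big)\le1 .$$

By Lemma 16, Cauchy–Schwarz and Lemma 15, the guess succeeds with probability at most

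$$e^{Ch^2kq}\int\hat p(\tau)\,\mathbb E_A\Big[\mathbf 1_{\text{condition 3}}\;e^{\langle\theta,\Phi\rangle-\sigma^2\|\Phi\|_F^2}\Big]\,d\tau\le e^{Ch^2kq-nk/2}.$$

Our parameters satisfy $M\le nk/h$ and $h^2kq\le nk/h$. By (7), the probability that some guess succeeds at some level is at most

$$L\exp(Cnk/h-nk/2)=o(1).$$

Together with Lemma 14 and $\Pr[\mathcal N]\ge1-T^{-4}$, this proves Theorem 7. ∎

## A Helper Lemmas

### A.1 Standard probability facts

**Fact A.1** ([DS01]). *Let $X$ have i.i.d. $N(0,1)$ entries and at most $d$ rows and columns. Then $\Pr[\|X\|>2\sqrt d+x]\le e^{-x^2/2}$ for $x\ge0$. In particular, $\Pr[\|X\|>3\sqrt d]\le e^{-d/2}$, and $\mathbb E\|X\|^2\le9d$ for large $d$.*

**Fact A.2.** *There is an absolute constant $C_0$ such that a uniformly random rank-$n$ orthogonal projection $P$ in $\mathbb R^d$ satisfies, with $\sigma^2=C_0/d$,*

$$\mathbb E\exp\langle P-(n/d)\mathrm{Id},\Phi\rangle\le\exp(\sigma^2\|\Phi\|_F^2/2)\quad\text{for all }\Phi\in\mathbb R^{d\times d}.$$

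Indeed, write $P=OP_0O^\top$ with $O$ Haar distributed on $SO(d)$. The map $O\mapsto\langle OP_0O^\top,\Phi\rangle$ is $2\|\Phi\|_F$-Lipschitz in Frobenius norm. The group $SO(d)$ satisfies a logarithmic Sobolev inequality with constant $O(1/d)$, and Herbst's argument gives the bound [Mec19, Chapter 5].

**Fact A.3.** *Let $K_t$ be predictable symmetric $d\times d$ matrices, and let $\gamma_t$ be $N(0,1)$ given the past. For $x,v>0$,*

$$\Pr\Big[\Big\|\sum_t\gamma_tK_t\Big\|\ge x\text{ and }\Big\|\sum_tK_t^2\Big\|\le v\Big]\le2d\,e^{-x^2/(2v)}.$$

This is the master tail bound for adapted sequences in [Tro11], applied with $\log\mathbb Ee^{\lambda\gamma K}=\lambda^2K^2/2$.

**Fact A.4 (Freezing adaptive measurements).** *Suppose that a Gaussian vector is observed through a sequence of affine maps, each chosen as a function of the earlier outcomes, and that each outcome has a nondegenerate conditional law. Fix a sequence of outcomes. Its density, and the conditional law of the vector given any prefix, are the same as in the experiment where the corresponding maps are fixed in advance.*

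This follows by induction on the prefix. Given the earlier outcomes, the next map is fixed, and both experiments apply it to the same conditional law.

### A.2 From Gaussian feedback to low-rank gains: Proof of Lemma 10

Draw $(H_t)$ and $(z_t)$ as in Section 2. Independently, draw matrices $X_t\in\mathbb R^{d\times r}$ with i.i.d. $N(0,1)$ entries. Set

$$\Sigma_t=2\,\mathrm{Id}-\frac1h\Big(\frac{H_t+H_t^\top}2+z_t\mathrm{Id}\Big),\qquad G_t=\frac1{27d}\,\Sigma_t^{1/2}X_tX_t^\top\Sigma_t^{1/2}.$$

Call $\Sigma_t$ *valid* if $\mathrm{Id}\preceq\Sigma_t\preceq3\,\mathrm{Id}$. If $\Sigma_t$ is not valid or $\|X_t\|>3\sqrt d$, set $G_t=0$ instead. The sequence $(G_t)$ is oblivious, has rank at most $r$, and satisfies $0\preceq G_t\preceq\mathrm{Id}$.

Let $\mathcal F$ be the event that some $G_t$ is replaced by zero. On $\mathcal N$, (2) gives

$$\|H_t\|\le2+3a+5Lh\sqrt\varepsilon\le4 .$$

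The same calculation gives $(\mathbb E\|H_t\|^2)^{1/2}\le4$. On $\mathcal N$, the matrix $\Sigma_t$ is valid whenever $|z_t|\le h-4$. So Gaussian tails and Fact A.1 give $\Pr[\mathcal F]\le T^{-3}$.

Let $\mathcal A$ be an $M$-bit bandit PCA algorithm. Define a Gaussian quadratic bandit algorithm $\mathcal A'$ that runs $\mathcal A$ and, on seeing $y_t$, gives it the reward

$$\frac{(2-y_t/h)\,\chi_t}{27d},$$

clipped to $[0,1]$. The $\chi_t$ are independent $\chi^2_r$ variables on its random tape. The algorithm $\mathcal A'$ uses $M$ bits.

We couple the two runs. Let $w_t'$ be the action of $\mathcal A'$. Let $v_t$ be the unit vector along $\Sigma_t^{1/2}w_t'$, or $e_1$ if $\Sigma_t$ is not valid, and take $\chi_t=\|X_t^\top v_t\|^2$. Given all $H$, all $z$ and $X_1,\dots,X_{t-1}$, this variable has law $\chi_r^2$. So $\mathcal A'$ has the correct distribution. Outside $\mathcal F$, the simulated reward equals $w_t'^\top G_tw_t'$ in every round, and the two algorithms play the same actions.

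By rotational invariance and Fact A.1,

$$\mathbb E\big[X_tX_t^\top\mathbf 1_{\|X_t\|\le3\sqrt d}\big]=\mu r\,\mathrm{Id}\qquad\text{for some }\mu\in[1/2,1].$$

Let $u$ minimize $\sum_tu^\top H_tu$ over unit vectors, and let $w_t$ be the action of $\mathcal A$. The matrix $X_t$ is independent of $(u,w_t,\Sigma_t)$. Hence

$$\mathbb E\,\mathrm{Reg}_T\ge\frac{\mu r}{27dh}\;\mathbb E\sum_t\mathbf 1_{\Sigma_t\text{ valid}}\,\big(w_t^\top H_tw_t-u^\top H_tu\big).$$

Outside $\mathcal F$, the sum equals the regret of $\mathcal A'$. By Cauchy–Schwarz, their expectations differ by at most

$$4\sum_t\mathbb E\big[\mathbf 1_{\mathcal F}\|H_t\|\big]\le16\,T\cdot T^{-3/2}\le1 .$$

This proves the lemma. ∎
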